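\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tB}{\tilde B}
\newcommand{\tC}{\tilde C}
\newcommand{\tG}{\tilde G}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Htwo}{\mathcal{H}_2(\bar{\A}^{\mathsf c})}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Balanced truncation beyond M\"obius maps:\\
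stability and a priori error bounds on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study balanced truncation of minimal linear systems whose poles lie in a simply connected domain other than the whole plane. Borghi, Breiten, and Gugercin showed that their conformal balanced truncation keeps the poles in the domain when it is a disk or a half-plane. We define Gramians by Lyapunov equations in the Riemann map of the system matrix; on disks and half-planes they agree with the earlier ones. Truncation at a gap of the singular values then keeps the poles of every system in the domain if and only if the domain is convex. On bounded convex domains, the error at each point outside the domain is at most the sum of the discarded singular values times a geometric constant, which is optimal within a factor of two when arbitrarily many inputs and outputs are allowed. A second variant preserves every domain in our class, and on all convex ones its uniform error is at most four times this sum. We also show that the original Gramians preserve ellipses of aspect ratio below two, but fail to preserve sufficiently thin ones.
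\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is a linear time invariant (LTI) system
\begin{equation}\label{eq:fom}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\end{equation}
where $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{q\times n}$, and the eigenvalues of $A$ lie in a given domain $\A\subset\C$. This full order model (FOM) has the transfer function $G(z)=C(zI-A)^{-1}B$. We look for a reduced order model (ROM)
\[
G_r(z)=C_r(zI-A_r)^{-1}B_r,\qquad A_r\in\C^{r\times r},\quad r<n,
\]
with two properties. It should be \emph{stable}, meaning that the eigenvalues of $A_r$ again lie in $\A$. In addition, $G-G_r$ should obey a bound outside $\A$ that is known before the ROM is built.

When $\A$ is the left half-plane, balanced truncation (BT) \cite{Moo81,MuRo76} has both properties \cite{PeSi82,Enn84,Glo84}. Building on \cite{BorBre23}, Borghi, Breiten, and Gugercin \cite{BBG} carried BT over to general domains by integrating the resolvent along $\partial\A$. Their paper is the closest to ours. They prove stability preservation for M\"obius maps onto disks and half-planes \cite[Theorem~3]{BBG}, and an a posteriori $\mathcal H_2$-type bound whose constant depends on the FOM and the ROM \cite[Theorem~4]{BBG}. For a thin Bernstein ellipse they observe stability in an experiment and note that a proof is missing \cite[Section~5.3]{BBG}. Later work on general domains treats first order optimality conditions in Hardy spaces \cite{BorBre25} and in reproducing kernel Hilbert spaces \cite{DAKV26}, and pole constraints in rational fitting \cite{BrGT26}. We are not aware of an extension of the two theorems of \cite{BBG} just mentioned.

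Here we give such an extension. For minimal systems, simply connected $\A\neq\C$, and truncation at a gap $\sigma_r>\sigma_{r+1}$ of the singular values, our contributions are as follows.
\begin{enumerate}
\item We define Gramians through Lyapunov equations for an arbitrary Riemann map. They equal those of \cite{BBG} for M\"obius maps. The resulting Petrov--Galerkin method preserves stability for all systems \emph{exactly when $\A$ is convex} (Theorem~\ref{th:stab}).
\item On bounded convex domains we prove the a priori bound $\|G(z)-G_r(z)\|\le M(z)\sum_{j>r}\sigma_j$ for $z\notin\A$, where $M(z)$ depends only on $\A$ and $z$. No constant below $M(z)/2$ is valid for all multi-input multi-output systems (Theorem~\ref{th:error}). For an ellipse with semi-axes $a\ge b$ one has $M(z)\le 2a/b$.
\item A variant that does not project $A$ itself preserves stability without convexity. On every convex domain, bounded or not, its uniform error is at most $4\sum_{j>r}\sigma_j$ (Theorem~\ref{th:mapped}). No stable model of order $r$ has uniform error below $\sigma_{r+1}$.
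\item The unmodified method of \cite{BBG} preserves stability, with an a priori bound, on a class of convex domains that contains all ellipses with $a/b<2$ (Theorem~\ref{th:arc}). It can lose stability on every sufficiently thin ellipse (Theorem~\ref{th:counter}). Hence the first result would be false without a change of Gramians.
\end{enumerate}

Section~\ref{sec:prelim} collects the required facts on conformal maps, function spaces, and BT. The Gramians and the algorithm appear in Section~\ref{sec:gram}, and Section~\ref{sec:main} contains the stability theorem and the error bounds. Section~\ref{sec:ellipse} is devoted to the original Gramians and to the ellipse.

\subsection{Notation}
We write $\C_-$ and $\C_+$ for the open left and right half-planes, $(\cdot)^*$ for the conjugate transpose, and $(\cdot)^\top$ for the transpose. A bar over a number or matrix means entrywise conjugation. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\mathsf F}$, and $\preceq$ is the semidefinite order. We abbreviate $zI-A$ to $z-A$ and set $\|F\|_\infty=\sup_{z\in\C\setminus\A}\|F(z)\|$. Matrix functions are defined by the holomorphic functional calculus, so $A$ need not be diagonalizable.

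\section{Preliminaries}\label{sec:prelim}

\subsection{Conformal maps and convex domains}

The following is in force throughout.

\begin{assumption}\label{ass}
The domain $\A\neq\C$ is simply connected, and $\psi\colon\C_-\to\A$ is a conformal bijection with a fixed analytic square root $\psi'^{1/2}$ of its derivative. The system \eqref{eq:fom} is minimal, and the eigenvalues of $A$ lie in $\A$.
\end{assumption}

Standard facts on conformal maps are taken from \cite{Dur83}. If $\A$ is convex and $z\notin\A$, there is $\eta\in\C$ with $|\eta|=1$ and $\re\bar\eta(z-\zeta)>0$ for all $\zeta\in\A$. We call $\eta$ a \emph{separating direction} for $z$.

For the rest of this subsection and the next, let $\A$ be bounded and convex. Its boundary $\Gamma$ has finite length $|\Gamma|$ and, almost everywhere, an outer unit normal $\nu$. We use the notation
\[
\av{f}=\frac1{2\pi}\int_\Gamma f(\zeta)\,|\mathrm d\zeta|,\qquad\text{so that}\qquad
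\av{\nu f}=\frac1{2\pi\ii}\int_\Gamma f(\zeta)\dd\zeta .
\]
Let $\ell_\eta(\zeta)=\max_{\xi\in\Gamma}\re\bar\eta(\xi-\zeta)$ be the distance from $\zeta\in\Gamma$ to the supporting line with outer normal $\eta$. If $\eta$ is a separating direction for $z$, then
\begin{equation}\label{eq:sep}
\re\bar\eta(z-\zeta)\ge\ell_\eta(\zeta)\ge0,\qquad \zeta\in\Gamma .
\end{equation}

\begin{definition}
The \emph{shape constant} of $\A$ is
\[
\kappa=\sup_{|\eta|=1}\av{\frac{|\nu-\eta|^2}{2\ell_\eta}}\in(0,\infty].
\]
Almost everywhere on $\{\ell_\eta=0\}$ we have $\nu=\eta$, and the quotient is read as $0$ there.
\end{definition}

If $\kappa<\infty$, the Cauchy--Schwarz inequality gives, for every square integrable vector function $f$,
\begin{equation}\label{eq:cs}
\|\av{(\nu-\eta)f}\|^2\le\kappa\av{2\ell_\eta\|f\|^2}.
\end{equation}

\begin{lemma}\label{lem:kappa}
If every point of $\Gamma$ lies on the boundary of a disk of radius $\rho$ contained in $\A$, then $\kappa\le|\Gamma|/(2\pi\rho)$. For a disk, $\kappa=1$. For an ellipse with semi-axes $a\ge b$, $\kappa\le a/b$.
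\end{lemma}

\begin{proof}
The interior disk at $\zeta$ has center $\zeta-\rho\nu$, so $\zeta-\rho\nu+\rho\eta$ lies in the closure of $\A$. Hence $2\ell_\eta(\zeta)\ge2\rho(1-\re\bar\eta\nu)=\rho|\nu-\eta|^2$, with equality if $\A$ is this disk. The first two claims follow.

For the ellipse put $\zeta(t)=a\cos t+\ii b\sin t$, and let $\eta$ be the normal at $\zeta(t_0)$. Then
\begin{equation}\label{eq:ellell}
\ell_\eta(\zeta(t))=\frac{ab}{|\zeta'(t_0)|}\bigl(1-\cos(t-t_0)\bigr).
\end{equation}
Since $\nu=-\ii\zeta'/|\zeta'|$, we also have
\[
|\nu-\eta|^2\,|\zeta'(t)|\,|\zeta'(t_0)|\le|\zeta'(t)-\zeta'(t_0)|^2\le2a^2\bigl(1-\cos(t-t_0)\bigr).
\]
Thus $|\nu-\eta|^2|\zeta'(t)|/(2\ell_\eta)\le a/b$, and we average over $t\in[0,2\pi]$.
\end{proof}

\subsection{The spaces $\mathcal E_2(\A)$ and $\Htwo$}

The error norm used in \cite{BorBre23,BBG} is $\|F\|_{\Htwo}=\av{\|F\|_{\mathsf F}^2}^{1/2}$. We also need its interior counterpart. The Smirnov space $\mathcal E_2(\A)$ consists of the analytic functions $f$ on $\A$ such that $(f\circ\psi)\psi'^{1/2}$ belongs to the Hardy space $\mathcal H_2(\C_-)$. This correspondence is an isometry for the norm $\av{|f|^2}^{1/2}$. Because $\Gamma$ is rectifiable, $\mathcal E_2(\A)$ contains the constants. Its elements satisfy Cauchy's formula and Cauchy's theorem $\av{\nu f}=0$, and a nonzero element is nonzero almost everywhere on $\Gamma$; see \cite[Chapters~10 and~11]{Dur70}.

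\begin{definition}
For $z\notin\A$, let
\[
M(z)=\sup\left\{\frac{\|\av f\|^2}{\left|\av{(z-\zeta)\|f\|^2}\right|}\;:\;m\ge1,\ 0\ne f\in\mathcal E_2(\A)^m\right\}.
\]
\end{definition}

The denominator does not vanish, by \eqref{eq:sep}.

\begin{lemma}\label{lem:M}
Let $\zeta_0=\av\zeta/\av1$ be the centroid of $\Gamma$. For $z\notin\A$,
\[
\frac{|\Gamma|}{2\pi|z-\zeta_0|}\le M(z)\le\min\left\{2\kappa,\ \frac{|\Gamma|}{2\pi\dist(z,\A)}\right\}.
\]
\end{lemma}

\begin{proof}
The choice $f=1$ gives the lower bound. Let $\eta$ be a separating direction. Since $\av{\nu f}=0$, the inequalities \eqref{eq:cs} and \eqref{eq:sep} give
\[
\|\av f\|^2=\|\av{(\nu-\eta)f}\|^2\le2\kappa\left|\av{(z-\zeta)\|f\|^2}\right|.
\]
If $\dist(z,\A)>0$, choose $\eta$ with $\re\bar\eta(z-\zeta)\ge\dist(z,\A)$ on $\Gamma$, and use $\|\av f\|^2\le\av1\av{\|f\|^2}$.
\end{proof}

\subsection{Balanced truncation}

BT can be run with any pair of positive definite matrices $X_c=UU^*$ and $X_o=LL^*$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $U^*L$, so that the $\sigma_j^2$ are the eigenvalues of $X_cX_o$. Let $Z_r$ and $Y_r$ hold the leading $r$ left and right singular vectors, and put
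\begin{equation}\label{eq:VW}
\Sigma_r=\diag(\sigma_1,\dots,\sigma_r),\qquad V_r=UZ_r\Sigma_r^{-1/2},\qquad W_r=LY_r\Sigma_r^{-1/2}.
\end{equation}
The ROM is
\begin{equation}\label{eq:direct}
A_r=W_r^*AV_r,\qquad B_r=W_r^*B,\qquad C_r=CV_r .
\end{equation}
Equivalently, one passes to coordinates in which $X_c=X_o=\Sigma_n$ and keeps the leading blocks. We call $r\in\{1,\dots,n-1\}$ \emph{admissible} if $\sigma_r>\sigma_{r+1}$. In this case $V_rW_r^*$ is the spectral projector of $X_cX_o$ for its $r$ largest eigenvalues. From $W_r^*V_r=I$ and $X_cW_r=V_r\Sigma_r$ we obtain
\begin{equation}\label{eq:left}
\xi^*A_r=\lambda\xi^*,\quad v=W_r\xi\qquad\Longrightarrow\qquad v^*(\lambda-A)X_cv=0 .
\end{equation}

We use the following classical result \cite{PeSi82,Enn84,Glo84}; see also \cite[Theorem~7.9]{Ant05}. Consider a minimal system with spectrum in $\C_-$ and the solutions of $AX_c+X_cA^*=-BB^*$ and $A^*X_o+X_oA=-C^*C$. If $r$ is admissible, then $A_r$ has its spectrum in $\C_-$ and
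\begin{equation}\label{eq:classic}
\sup_{\omega\in\R}\|G(\ii\omega)-G_r(\ii\omega)\|\le2\sum_{j>r}\sigma_j .
\end{equation}
The usual proof removes states one after another. The next lemma isolates what this argument needs at a single point $z$.

\begin{lemma}\label{lem:trunc}
Let $X_c,X_o$ be positive definite, $z\in\C$, and $\mu>0$. Suppose that, for all $v\ne0$,
\begin{gather}
v^*(z-A)X_cv\neq0,\qquad \|B^*v\|^2\le\mu\,|v^*(z-A)X_cv|,\label{eq:hc}\\
\|Cv\|^2\le\mu\,|v^*X_o(z-A)v|.\label{eq:ho}
\end{gather}
Then $z$ is not an eigenvalue of $A_r$ in \eqref{eq:direct}, and $\|G(z)-G_r(z)\|_{\mathsf F}\le\mu\sum_{j>r}\sigma_j$.
\end{lemma}

\begin{proof}
The hypotheses are invariant under changes of coordinates, so let $X_c=X_o=\Sigma_n$. Taking $v$ supported on the first $k$ coordinates shows that each leading subsystem $(A_k,B_k,C_k)$ satisfies them with $\Sigma_k$. In particular, $R=(z-A_k)^{-1}$ exists for every $k$. Let $e$ be the last unit vector of $\C^k$. Then $e^*Re=\det(z-A_{k-1})/\det(z-A_k)\ne0$, and block inversion gives
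\begin{equation}\label{eq:onestep}
G_k(z)-G_{k-1}(z)=\frac{(C_kRe)(e^*RB_k)}{e^*Re}.
\end{equation}
Insert $v=R^*e$ in \eqref{eq:hc} and $v=Re$ in \eqref{eq:ho}. Since $\Sigma_ke=\sigma_ke$, both $\|e^*RB_k\|^2$ and $\|C_kRe\|^2$ are at most $\mu\sigma_k|e^*Re|$. So \eqref{eq:onestep} has Frobenius norm at most $\mu\sigma_k$, and we sum over $k>r$.
\end{proof}

For each type of Gramian below, $X_o^\top$ is the controllability Gramian of $(A^\top,C^\top)$. Once \eqref{eq:hc} is known for all controllable pairs, \eqref{eq:ho} therefore follows by transposition.

\section{Balanced truncation with Riemann maps}\label{sec:gram}

\subsection{Defining the Gramians}

After the substitution of the boundary parametrization, the Gramians of \cite{BBG} read
\begin{equation}\label{eq:arc}
\hat X_c=\av{(\zeta-A)^{-1}BB^*(\zeta-A)^{-*}},\qquad
\hat X_o=\av{(\zeta-A)^{-*}C^*C(\zeta-A)^{-1}},
\end{equation}
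with integration over $\partial\A$. We call them the \emph{arc length Gramians} and write $\hat\sigma_j$ for the associated singular values. The algorithm \texttt{conformalBT} of \cite{BBG} is \eqref{eq:direct} with this pair.

Instead of the integrals \eqref{eq:arc}, we generalize the Lyapunov equations that they satisfy in the M\"obius case \cite[Theorem~2]{BBG}. Put
\begin{equation}\label{eq:tilde}
T=\psi^{-1}(A),\quad S=\psi'^{1/2}(T),\quad \tB=S^{-1}B,\quad \tC=CS^{-1},\quad \tG(s)=\tC(s-T)^{-1}\tB .
\end{equation}
The matrices $A$ and $T$ are polynomials in each other, and $S$ is an invertible polynomial in $T$. Hence \eqref{eq:tilde} is a bijection between systems with spectrum in $\A$ and systems with spectrum in $\C_-$, and it preserves controllability and observability.

\begin{definition}
The \emph{Szeg\H{o} Gramians} are the unique, positive definite solutions of
\begin{equation}\label{eq:lyap}
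TX_c+X_cT^*=-\tB\tB^*,\qquad T^*X_o+X_oT=-\tC^*\tC .
\end{equation}
\end{definition}

In Sections~\ref{sec:gram} and~\ref{sec:main}, the symbols $X_c$, $X_o$, and $\sigma_j$ refer to this pair. Thus the $\sigma_j$ are the Hankel singular values of $\tG$. For $A=\diag(\lambda_j)$ with $\lambda_j=\psi(s_j)$, we find
\begin{equation}\label{eq:kernel}
(X_c)_{jk}=K_{jk}(BB^*)_{jk},\quad (X_o)_{jk}=\overline{K_{jk}}\,(C^*C)_{jk},\quad
K_{jk}=\frac{-1}{\psi'(s_j)^{1/2}\,\overline{\psi'(s_k)^{1/2}}\,(s_j+\bar s_k)} .
\end{equation}
Up to normalization, $K$ is the Szeg\H{o} kernel of $\A$, which explains the name.

A M\"obius map satisfies $\psi(s)-\psi(t)=\psi'(s)^{1/2}\psi'(t)^{1/2}(s-t)$. It follows that
\[
\psi'(s)^{1/2}(\psi(s)-A)^{-1}=(s-T)^{-1}S^{-1},
\]
so the integrals \eqref{eq:arc} become the frequency domain formulas for the solutions of \eqref{eq:lyap}. The two types of Gramians thus agree on disks and half-planes.

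\begin{algorithm}\label{alg}
Given $(A,B,C)$, the map $\psi$, and an admissible order $r$:
\begin{enumerate}
\item Form $T,\tB,\tC$ by \eqref{eq:tilde} and solve \eqref{eq:lyap}.
\item Compute $V_r$ and $W_r$ by \eqref{eq:VW}.
\item Return one of the following.
\begin{itemize}
\item \emph{Direct truncation:} the matrices \eqref{eq:direct}.
\item \emph{Mapped truncation:} with $T_r=W_r^*TV_r$ and $S_r=\psi'^{1/2}(T_r)$, the matrices $A_r=\psi(T_r)$, $B_r=S_rW_r^*\tB$, and $C_r=\tC V_rS_r$.
\end{itemize}
\end{enumerate}
\end{algorithm}

On disks and half-planes, direct truncation is \texttt{conformalBT}.

\subsection{Properties of the Gramians}

We will use the following consequence of \eqref{eq:lyap}:
\begin{equation}\label{eq:split}
(s-T)^{-1}\tB\tB^*(-s-T^*)^{-1}=(s-T)^{-1}X_c+X_c(-s-T^*)^{-1}.
\end{equation}
For $v\in\C^n$ define $g_v(s)=\tB^*(-s-T^*)^{-1}v$. This function lies in $\mathcal H_2(\C_-)^m$ and satisfies $g_v(\ii\omega)^*=v^*(\ii\omega-T)^{-1}\tB$.

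\begin{lemma}\label{lem:model}
Let $\A$ be bounded and convex, and define $f_v\in\mathcal E_2(\A)^m$ by $(f_v\circ\psi)\psi'^{1/2}=g_v$. Then
\[
\av{f_v}=B^*v,\qquad \av{\|f_v\|^2}=v^*X_cv,\qquad \av{\zeta\|f_v\|^2}=v^*AX_cv .
\]
The functions $f_v$, taken over all $v$ and all controllable pairs $(A,B)$ of any order with $m$ inputs and spectrum in $\A$, are dense in $\mathcal E_2(\A)^m$.
\end{lemma}

\begin{proof}
For $h\in\mathcal H_2(\C_-)$, Cauchy's formula reads
\begin{equation}\label{eq:cauchy}
\frac1{2\pi}\int_\R h(\ii\omega)(\ii\omega-T)^{-1}\dd\omega=h(T).
\end{equation}
With $h=\psi'^{1/2}$ it yields $\av{f_v}^*=\frac1{2\pi}\int_\R\psi'^{1/2}g_v^*\dd\omega=v^*S\tB=v^*B$.

Next let $h=1$ or $h=\psi$. Both are bounded and continuous on the closed left half-plane. The left side of \eqref{eq:split} is $O(|s|^{-2})$, so we may close the contour in $\C_-$. There only the first term on the right side has poles. This gives $\frac1{2\pi}\int_\R h\|g_v\|^2\dd\omega=v^*h(T)X_cv$, which proves the other two identities.

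Finally, strictly proper rational functions $g$ with poles in $\C_+$ are dense in $\mathcal H_2(\C_-)^m$. For such a $g\ne0$, a minimal realization $v^*(s-T)^{-1}\tB$ of $g(-\bar s)^*$ gives $g=g_v$.
\end{proof}

The next result shows that $\sigma_{r+1}$ is an obstruction for every method. It also shows that, on bounded convex domains, our upper bounds remain true with the singular values of \cite{BBG}. The first part is the easy half of the Adamjan--Arov--Krein theorem \cite{Glo84}, transported by $\psi$. The second reflects the relation between the Szeg\H{o} and Cauchy projections \cite{KeSt78}.

\begin{proposition}\label{prop:sv}
Every system $H$ of order at most $r<n$ with spectrum in $\A$ satisfies $\|G-H\|_\infty\ge\sigma_{r+1}$. If $\A$ is bounded and convex, then $\sigma_j\le\hat\sigma_j$ for all $j$.
\end{proposition}

\begin{proof}
The function $k(s,t)=\frac1{\psi(s)-\psi(t)}-\frac1{\psi'(t)(s-t)}$ is analytic on $\C_-\times\C_-$. Hence $G(\psi(s))-\tG(s)=Ck(s,T)B$ is analytic on $\C_-$. It is also bounded, since both terms on the left are bounded away from the eigenvalues of $T$. The same holds for $H$ and its transform $\tilde H$. Thus $(G-H)\circ\psi$ and $\tG-\tilde H$ are symbols of the same Hankel operator. As $s$ approaches $\ii\R$, the point $\psi(s)$ accumulates only on $\partial\A\cup\{\infty\}$, so this operator has norm at most $\|G-H\|_\infty$. Its norm is at least $\sigma_{r+1}$, because the Hankel operator of $\tilde H$ has rank at most $r$.

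For the second claim, let $b_k$ be the columns of $B$, and let $f_{v,k}$, $g_{v,k}$ be the entries of $f_v$, $g_v$. Cauchy's formula on $\Gamma$ and \eqref{eq:cauchy} give
\[
\av{\nu\,v^*(\zeta-A)^{-1}Bf_v}=\sum_kv^*f_{v,k}(A)b_k=\sum_kv^*g_{v,k}(T)S^{-1}b_k=\frac1{2\pi}\int_\R\|g_v\|^2\dd\omega=v^*X_cv .
\]
By Cauchy--Schwarz, the left side is at most $(v^*\hat X_cv)^{1/2}(v^*X_cv)^{1/2}$. So $X_c\preceq\hat X_c$, and $X_o\preceq\hat X_o$ by transposition. The eigenvalues of a product of two positive definite matrices are monotone in each factor.
\end{proof}

\section{Stability preservation and a priori error bounds}\label{sec:main}

We first locate the numerical range of $A$ with respect to $X_c$. With the closure of $\A$ in place of $\A$, the next lemma is a familiar consequence of von Neumann's inequality; see \cite{Kat65} for mapping theorems of this kind. We need the strict version.

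\begin{lemma}\label{lem:range}
Let $\A$ be convex and not a half-plane, and let $(A,B)$ be controllable. Then $v^*(z-A)X_cv\neq0$ for all $z\notin\A$ and $v\ne0$.
\end{lemma}

\begin{proof}
Let $\eta$ be a separating direction for $z$. Then $p=\bar\eta(z-\psi)$ maps $\C_-$ into $\C_+$, so it has a Herglotz--Nevanlinna representation
\[
p(s)=\ii\beta-\gamma s+\int_\R\Bigl(\frac1{\ii\omega-s}+\frac{\ii\omega}{1+\omega^2}\Bigr)\dd\mathfrak m(\omega).
\]
Here $\beta\in\R$, $\gamma\ge0$, and $\mathfrak m$ is a nonnegative measure with $\int(1+\omega^2)^{-1}\dd\mathfrak m<\infty$. We have $p(T)=\bar\eta(z-A)$. By \eqref{eq:lyap} and \eqref{eq:split},
\begin{equation}\label{eq:herg}
2\re\bigl(\bar\eta\,v^*(z-A)X_cv\bigr)=\gamma\|\tB^*v\|^2+\int_\R\|g_v(\ii\omega)\|^2\dd\mathfrak m(\omega).
\end{equation}
Suppose that $\mathfrak m$ has finite support. Then $p$ is a nonconstant rational function, and the representation shows that it takes values in $\C_+$ only at points of $\C_-$. Since it maps the Riemann sphere onto itself, $p(\C_-)=\C_+$. This would make $\A$ a half-plane.

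So the support of $\mathfrak m$ is infinite. By controllability, $g_v$ is a nonzero rational function and has only finitely many zeros. Hence \eqref{eq:herg} is positive.
\end{proof}

\begin{theorem}\label{th:stab}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] The domain $\A$ is convex.
\item[(ii)] For every minimal system with spectrum in $\A$ and every admissible $r$, direct truncation yields a matrix $A_r$ with spectrum in $\A$.
\end{enumerate}
If $\A$ is not convex, then (ii) already fails for $n=m=q=2$ and $r=1$.
\end{theorem}

\begin{proof}
Let $\A$ be convex. If it is not a half-plane, then (ii) follows from \eqref{eq:left} and Lemma~\ref{lem:range}. If it is a half-plane, the Gramians equal \eqref{eq:arc} for every choice of $\psi$, so we may take $\psi$ affine. Then $A_r=\psi(W_r^*TV_r)$, and the classical stability result applies to $(T,\tB,\tC)$.

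Now let $\A$ be nonconvex. Choose $\lambda_1,\lambda_2\in\A$ and $t\in(0,1)$ with $z=t\lambda_1+(1-t)\lambda_2\notin\A$. Put
\[
A=\diag(\lambda_1,\lambda_2),\qquad v=(\sqrt t,\sqrt{1-t})^\top,\qquad X=I+\varepsilon vv^\top .
\]
The matrix $K$ in \eqref{eq:kernel} is Hermitian, with nonzero entries and positive diagonal. For small $\varepsilon>0$, the matrix with entries $X_{jk}/K_{jk}$ is therefore positive definite. Write it as $BB^*$ with $B$ invertible, and let $C=B^\top$. The system is minimal, and $X_c=X_o=X$ by \eqref{eq:kernel}. So $\sigma_1=1+\varepsilon>1=\sigma_2$, and $A_1=v^\top Av=z$.
\end{proof}

\begin{remark}
For a convex domain other than a half-plane, the proof uses only controllability and $\sigma_r>0$. In particular, the gap condition in \cite[Theorem~3]{BBG} is not needed for disks.
\end{remark}

To show that our error bounds cannot be improved by much, we need systems whose discarded direction is prescribed.

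\begin{lemma}\label{lem:examples}
Let $T_0\in\C^{n\times n}$, $n\ge2$, have its spectrum in $\C_-$, let $D_0=-(T_0+T_0^*)\succeq0$, and let $e$ be a unit vector. For small $\varepsilon>0$ there are minimal systems with spectrum in $\A$ such that $X_c=X_o=I-\varepsilon^2ee^*$, and $(T,\tB,\tC)\to(T_0,D_0^{1/2},D_0^{1/2})$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Put $T=T_0-\varepsilon I$ and $X=I-\varepsilon^2ee^*$. Both $-(TX+XT^*)$ and $-(T^*X+XT)$ equal $D_0+2\varepsilon I+O(\varepsilon^2)$, so they are positive definite. Let $\tB$ and $\tC$ be their positive definite square roots, and invert \eqref{eq:tilde}.
\end{proof}

For these systems $r=n-1$ is admissible, $\sigma_n\to1$, and the projection is the orthogonal one onto $e^\perp$.

\begin{theorem}\label{th:error}
Let Assumption~\ref{ass} hold with $\A$ bounded and convex, and let $G_r$ be the direct truncation of admissible order $r$. Then
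\begin{equation}\label{eq:pointwise}
\|G(z)-G_r(z)\|_{\mathsf F}\le M(z)\sum_{j>r}\sigma_j\qquad\text{for all }z\notin\A .
\end{equation}
In particular,
\begin{equation}\label{eq:uniform}
\|G-G_r\|_\infty\le2\kappa\sum_{j>r}\sigma_j,\qquad
\|G-G_r\|_{\Htwo}\le2\kappa\sqrt{\frac{|\Gamma|}{2\pi}}\,\sum_{j>r}\sigma_j .
\end{equation}
Conversely, for every $z\notin\A$ and $c<M(z)/2$ there are a minimal multi-input multi-output system with spectrum in $\A$ and an admissible $r$ such that $\|G(z)-G_r(z)\|>c\sum_{j>r}\sigma_j$.
\end{theorem}

\begin{proof}
For \eqref{eq:pointwise} we may assume $M(z)<\infty$. Lemma~\ref{lem:model} gives
\[
\|B^*v\|^2=\|\av{f_v}\|^2\le M(z)\left|\av{(z-\zeta)\|f_v\|^2}\right|=M(z)\,|v^*(z-A)X_cv|.
\]
Together with Lemma~\ref{lem:range}, this is \eqref{eq:hc} with $\mu=M(z)$. So Lemma~\ref{lem:trunc} proves \eqref{eq:pointwise}, and Lemma~\ref{lem:M} then gives \eqref{eq:uniform}.

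For the converse, the density statement of Lemma~\ref{lem:model} provides a controllable pair $(A',B')$ with Gramian $X_c'$, and a vector $v$, such that
\[
\|v^*B'\|^2>2c\,|v^*(z-A')X_c'v|.
\]
After a change of coordinates, $X_c'=I$. Let $T'$ and $S'$ belong to this pair as in \eqref{eq:tilde}, and put $P=S'(-T'-T'^*)^{1/2}$. By \eqref{eq:lyap}, $P$ is well defined and $PP^*=B'B'^*$. Scale $v$ so that $u=(z-A')^*v$ is a unit vector, and apply Lemma~\ref{lem:examples} with
\[
T_0=\diag(T',T'^\top),\qquad e=\frac1{\sqrt2}\begin{bmatrix}u\\ \bar u\end{bmatrix}.
\]
In the limit $\varepsilon\to0$ we have $A=\diag(A',A'^\top)$, and $B$ and $C$ are block diagonal. The first block of $B$ is $P$, and the second block of $C$ is $P^\top$.

Let $R=(z-A)^{-1}$ for this limit system. The first block of $e^*RB$ is $v^*P/\sqrt2$, and the second block of $CRe$ is its transpose. Moreover, $e^*Re=u^*(z-A')^{-1}u=v^*(z-A')^*v$, which is nonzero by Lemma~\ref{lem:range}. With $r=n-1$, formula \eqref{eq:onestep} gives
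\[
\lim_{\varepsilon\to0}\|G(z)-G_r(z)\|\ge\frac{\|v^*B'\|^2}{2\,|v^*(z-A')v|}>c .
\]
Since $\sigma_n\to1$, any sufficiently small $\varepsilon$ will do.
\end{proof}

\begin{remark}
For a disk, \eqref{eq:uniform} is the usual twice-the-tail bound. For an ellipse, apply Lemma~\ref{lem:M} at an end of the minor axis and use $|\Gamma|\ge4a$. The best uniform constant for direct truncation then lies between $a/(\pi b)$ and $2a/b$. So it must depend on the shape. For polygons $\kappa=\infty$, but \eqref{eq:pointwise} and Lemma~\ref{lem:M} still give a finite bound at every point at positive distance from $\A$.
\end{remark}

Mapped truncation removes this dependence on the shape for convex domains. The idea of approximating on a model domain and returning by a Faber-type transform that preserves the degree comes from rational approximation \cite{Ell83}. The estimate by boundary rotation is likewise classical; compare \cite{KoPo67}. Reduction on a model domain is also used in \cite{BorBre25}, where the final approximant is in general not rational.

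Let $\Psi(w)=\psi\bigl(\frac{w-1}{w+1}\bigr)$ for $|w|<1$. The \emph{boundary rotation} $\tau\in[2\pi,\infty]$ is the supremum over $\rho<1$ of the total absolute curvature of the curve $t\mapsto\Psi(\rho e^{\ii t})$. If $\A$ is convex, these curves are convex \cite[Section~2.5]{Dur83}, so $\tau=2\pi$.

\begin{theorem}\label{th:mapped}
Let Assumption~\ref{ass} hold and let $r$ be admissible. Then mapped truncation is well defined, $A_r$ has its spectrum in $\A$, and
\[
\sigma_{r+1}\le\|G-G_r\|_\infty\le\frac{2\tau}{\pi}\sum_{j>r}\sigma_j .
\]
For convex $\A$ the constant equals $4$. On no bounded convex domain does a smaller constant work for mapped truncation of all systems.
\end{theorem}

\begin{proof}
The function $\tG_r(s)=\tC V_r(s-T_r)^{-1}W_r^*\tB$ is the classical balanced truncation of $\tG$. So $T_r$ has its spectrum in $\C_-$, which proves the first two claims. The lower bound is Proposition~\ref{prop:sv}.

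For $z\notin\A$ we have $G(z)=\tC\psi'(T)(z-\psi(T))^{-1}\tB$, and likewise for $G_r$. Therefore
\begin{equation}\label{eq:faber}
G(z)-G_r(z)=\frac1{2\pi\ii}\oint\bigl(\tG(s)-\tG_r(s)\bigr)\frac{\psi'(s)}{z-\psi(s)}\dd s,
\end{equation}
where the contour lies in $\C_-$ and surrounds the eigenvalues of $T$ and $T_r$. Put
\[
F(w)=(\tG-\tG_r)\Bigl(\frac{w-1}{w+1}\Bigr),\qquad Q(w)=\frac{w\Psi'(w)}{\Psi(w)-z}.
\]
For $\rho$ close to $1$, the right side of \eqref{eq:faber} is $-\frac1{2\pi}\int_0^{2\pi}(FQ)(\rho e^{\ii t})\dd t$. The function $F$ is analytic on $|w|\ge\rho$, including $\infty$. The function $Q$ is analytic on $|w|<1$ and vanishes at $0$. So $F\bar Q$ has only negative Fourier modes on $|w|=\rho$, and its integral vanishes. It follows that
\[
G(z)-G_r(z)=-\frac1\pi\int_0^{2\pi}F(\rho e^{\ii t})\re Q(\rho e^{\ii t})\dd t,\qquad
\re Q(\rho e^{\ii t})=\frac{\mathrm d}{\mathrm dt}\arg\bigl(\Psi(\rho e^{\ii t})-z\bigr).
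\]
Radon's inequality states that $\int_0^{2\pi}|\re Q|\dd t\le\tau$. Indeed, the left side is the integral over $\theta\in[0,\pi)$ of the number of zeros of the periodic function $t\mapsto\im e^{-\ii\theta}(\Psi(\rho e^{\ii t})-z)$. The total absolute curvature is the same integral for the zeros of its derivative, and Rolle's theorem compares the two. Letting $\rho\to1$ and applying \eqref{eq:classic} to $\tG$ proves the upper bound.

It remains to prove sharpness, so let $\A$ be bounded and convex. For $p\in\C_-$ and large $N>0$, put $\beta_1=(-2\re p)^{1/2}$ and $\beta_2=(2N)^{1/2}$. Apply Lemma~\ref{lem:examples} with
\[
T_0=\begin{bmatrix}p&0\\-\beta_1\beta_2&-N\end{bmatrix},\qquad D_0=\beta\beta^\top,\qquad \beta=\begin{bmatrix}\beta_1\\ \beta_2\end{bmatrix},\qquad e=\begin{bmatrix}0\\1\end{bmatrix}.
\]
As $\varepsilon\to0$, the error $\tG-\tG_1$ tends to $\frac{2N}{s+N}\bigl(1-\frac{\beta_1^2}{s-p}\bigr)$ times the matrix $\beta\beta^\top/\|\beta\|^2$, which has norm one. Fix $z\in\Gamma$ with $z\ne\psi(\infty)$, and evaluate \eqref{eq:faber} by residues. Koebe's one-quarter theorem gives $N|\psi'(-N)|\le2\dist(\psi(-N),\Gamma)\to0$, so the residue at $-N$ vanishes as $N\to\infty$. Hence
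\[
\lim_{N\to\infty}\lim_{\varepsilon\to0}\frac{\|G(z)-G_1(z)\|}{\sigma_2}=2\,\frac{2|\re p|\,|\psi'(p)|}{|z-\psi(p)|}.
\]
The numerator of the last fraction is the conformal radius of $\A$ at $\psi(p)$.

Choose a disk in $\A$, with center $z_0$ and radius $d$, that touches $\Gamma$ at a point $z\ne\psi(\infty)$. For $0<t<1$, choose $p$ with $\psi(p)=z+t(z_0-z)$. The conformal radius of $\A$ at this point is at least that of the disk, which is $dt(2-t)$, while $|z-\psi(p)|=dt$. The limit above is thus at least $2(2-t)$, and $t$ can be arbitrarily small.
\end{proof}

\section{Arc length Gramians and the Bernstein ellipse}\label{sec:ellipse}

We now turn to the unmodified algorithm \texttt{conformalBT}, and to the ellipses that are used in \cite{BBG} for the undamped wave equation.

\subsection{Domains with small shape constant}

\begin{theorem}\label{th:arc}
Let Assumption~\ref{ass} hold with $\A$ bounded and convex and $\kappa<2$. For example, $\A$ may be an ellipse with $a/b<2$. Then the ROM computed by \textnormal{\texttt{conformalBT}} has its spectrum in $\A$, and
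\[
\|G-G_r\|_\infty\le\frac{2}{2-\kappa}\sum_{j>r}\hat\sigma_j .
\]
\end{theorem}

\begin{proof}
Let $z\notin\A$ have the separating direction $\eta$, let $v\ne0$, and put $F(\zeta)=v^*(\zeta-A)^{-1}B$. Since $v^*(z-A)(\zeta-A)^{-1}B=(z-\zeta)F(\zeta)+v^*B$, we have
\begin{equation}\label{eq:arcid}
v^*(z-A)\hat X_cv=\av{(z-\zeta)\|F\|^2}+v^*B\av F^* .
\end{equation}
Put $x=\bar\eta\,v^*B$ and $J=\av{2\ell_\eta\|F\|^2}$. Controllability gives $J>0$. By the residue theorem $\av{\nu F}=v^*B$, so $x-\av F=\bar\eta\av{(\nu-\eta)F}$. By \eqref{eq:cs}, this vector has norm at most $\sqrt{\kappa J}$. Using \eqref{eq:sep}, we find
\[
2\re\bigl(\bar\eta\,v^*(z-A)\hat X_cv\bigr)\ge J+2\|x\|^2-2\sqrt{\kappa J}\,\|x\|
=\bigl(\sqrt J-\sqrt\kappa\,\|x\|\bigr)^2+(2-\kappa)\|x\|^2 .
\]
The right side is positive and at least $(2-\kappa)\|B^*v\|^2$. So Lemma~\ref{lem:trunc} applies with $\mu=2/(2-\kappa)$.
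\end{proof}

\subsection{Loss of stability on thin ellipses}

The last term in \eqref{eq:arcid} vanishes for a disk. On thin ellipses it can dominate, so the stability observed in \cite[Section~5.3]{BBG} does not hold for all systems.

\begin{theorem}\label{th:counter}
Let $N\ge3$ and $\A=\{x+\ii y: x^2/b^2+y^2<1\}$. For every sufficiently small $b>0$ there is a minimal single-input single-output system of order $2N$, with real transfer function and poles in $\ii(-1,1)$, with the following property. The order $r=2N-1$ is admissible for the Gramians \eqref{eq:arc}, and the matrix $A_r$ computed by \textnormal{\texttt{conformalBT}} has an eigenvalue $\lambda$ with $\re\lambda>0.35\,Nb$. In particular, $\lambda\notin\A$.
\end{theorem}

\begin{proof}
Multiplying both $A$ and the domain by $\ii$ leaves \eqref{eq:arc} unchanged and multiplies $A_r$ by $\ii$. We may therefore work with the ellipse $x^2+y^2/b^2<1$ and real poles, and look for an eigenvalue with $\im\lambda<-0.35\,Nb$.

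Index the states by $j=\pm1,\dots,\pm N$. Fix distinct $x_1,\dots,x_N\in[0.8,0.81]$ and put
\[
x_{-j}=-x_j,\qquad A=\diag(x_j),\qquad h(x)=\sqrt{1-x^2},\qquad h_j=h(x_j),\qquad u_j=\log\frac{1+x_j}{1-x_j}.
\]

\emph{Step 1: the kernel.} Let $p_j=1/(\zeta-x_j)$ and $\hat K_{jk}=\av{p_j\bar p_k}$. We claim that, as $b\to0$,
\begin{equation}\label{eq:asym}
b\hat K_{jj}\to\frac1{h_j},\qquad \hat K_{jk}\to-\frac{u_j-u_k}{\pi(x_j-x_k)}<0\quad(j\ne k).
\end{equation}
By symmetry, $\hat K_{jk}=\frac1\pi\int\re(p_j\bar p_k)\,|\mathrm d\zeta|$, taken over the upper arc $\zeta=x+\ii bh(x)$, $-1\le x\le1$. For $j=k$, the part of the arc outside a fixed neighborhood of $x_j$ contributes $O(1)$. Inside that neighborhood, the substitution $x=x_j+bt$ and dominated convergence give the first limit.

For $j\neq k$, write $\re(p_j\bar p_k)=\re(p_jp_k)+2\im p_j\im p_k$. The second term equals $2b^2h^2|p_j|^2|p_k|^2$ and has integral $O(b)$. In the first term we replace $|\mathrm d\zeta|$ by $\mathrm d\zeta$. The two differ by at most $2b|h'(x)|\dd x$, so this costs $O(b\log(1/b))$. Finally, $p_jp_k=(p_j-p_k)/(x_j-x_k)$, and $\int p_j\dd\zeta=-u_j-\ii\pi$ along the arc from $-1$ to $1$. This proves \eqref{eq:asym}.

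\emph{Step 2: the system.} Let $\phi_j=-\frac\pi6\sign j$, and let $w$ be the vector with entries $w_j=|x_j|$. Define a Hermitian matrix $H$ by
\[
H_{jk}=-e^{\ii(\phi_j-\phi_k)}\sqrt{h_jh_k}\,\frac{u_j-u_k}{\pi(x_j-x_k)}\qquad(j\ne k),
\]
with the real diagonal chosen so that the entrywise real part satisfies $(\re H)w=0$. The off-diagonal entries of $\re H$ are negative, and for real $\xi$,
\[
\xi^\top(\re H)\xi=-\sum_{j<k}(\re H_{jk})\,w_jw_k\Bigl(\frac{\xi_j}{w_j}-\frac{\xi_k}{w_k}\Bigr)^2 .
\]
So $0$ is the smallest eigenvalue of $\re H$, and it is simple.

Let $B$ be the column with entries $\beta_j=e^{\ii\phi_j}\bigl((1+bH_{jj})/\hat K_{jj}\bigr)^{1/2}$, and let $C=B^\top$. For small $b$ this system is minimal. By symmetry $\beta_{-j}=\bar\beta_j$, so the rotated transfer function $\sum_j\beta_j^2/(z-\ii x_j)$ is real. We have $(\hat X_c)_{jk}=\beta_j\bar\beta_k\hat K_{jk}$, and \eqref{eq:asym} gives
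\[
\hat X_c=I+bH_b,\qquad \hat X_o=I+b\overline{H_b},\qquad H_b\to H .
\]
Thus $(\hat X_c\hat X_o-I)/b\to2\re H$. Hence $r=2N-1$ is admissible for small $b$, and $V_rW_r^*$ tends to the orthogonal projector onto $w^\perp$.

\emph{Step 3: the eigenvalue.} The vector $y=A^{-1}w$ has entries $\sign j$ and lies in $w^\perp$. It spans the kernel of the compression of $A$ to $w^\perp$. So $A_r$ has an eigenvalue $\lambda_b\to0$, and the corresponding vector $v$ in \eqref{eq:left} can be normalized so that $v\to y$. By \eqref{eq:left},
\[
\lambda_b\,v^*\hat X_cv=v^*Av+b\,v^*AH_bv .
\]
The term $v^*Av$ is real, and $H_{jk}$ is real when $j$ and $k$ have the same sign. Therefore
\[
\lim_{b\to0}\frac{\im\lambda_b}{b}=\frac{\im(y^\top AHy)}{2N}
=-\frac{\sin(\pi/3)}{2\pi N}\sum_{j,k=1}^N\sqrt{h_jh_k}\,(u_j+u_k).
\]
For $j>0$ we have $h_j>0.586$ and $u_j\ge\log9>2.197$. So the limit is smaller than $-0.35\,N$.
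\end{proof}

The strict inequality persists under small perturbations of $A$. Stability can therefore also be lost when the poles of the FOM lie slightly off the focal segment.

\subsection{Stein equations for the ellipse}

Theorems~\ref{th:stab}--\ref{th:mapped} cover all ellipses. However, Riemann maps of elongated domains are hard to handle numerically because of crowding \cite{GoTr19}. For ellipses there is a second remedy that avoids both the Riemann map and quadrature. It is in the spirit of the generalized Lyapunov equations for root clustering \cite{GuJu81}. After a rotation and a shift, the ellipse is in standard position.

\begin{proposition}\label{prop:stein}
Let $\A=\{x+\ii y:x^2/a^2+y^2/b^2<1\}$ with $a\ge b$, and let the system be minimal with spectrum in $\A$. Put $c=\frac{a+b}2$, $\delta=\frac{a-b}{a+b}$, and
\[
\mathcal A=\begin{bmatrix}A/c&-\delta I\\ I&0\end{bmatrix}.
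\]
Let $cX_c'$ and $cX_o'$ be the leading $n\times n$ blocks of the unique solutions of
\[
\mathcal X_c-\mathcal A\mathcal X_c\mathcal A^*=\diag(BB^*,0),\qquad
\mathcal X_o-\mathcal A^*\mathcal X_o\mathcal A=\diag(C^*C,0).
\]
Then $X_c'$ and $X_o'$ are positive definite, and the ROM \eqref{eq:direct} built from them has its spectrum in $\A$. With the associated singular values $\sigma_j'$,
\[
\|G-G_r\|_\infty\le\Bigl(1+\frac ab\Bigr)\sum_{j>r}\sigma_j' .
\]
\end{proposition}

\begin{proof}
The Joukowski map $\zeta(w)=c(w+\delta/w)$ sends $|w|\ge1$ onto $\C\setminus\A$. A Schur complement shows that $w-\mathcal A$ is invertible there, and that the leading block of its inverse is $c(\zeta(w)-A)^{-1}$. So $\mathcal A$ has spectral radius below one. By Parseval's identity, $X_c'$ and $X_o'$ are given by \eqref{eq:arc} with $|\mathrm d\zeta|$ replaced by $c\dd t$, where $w=e^{\ii t}$. By minimality they are positive definite.

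Identity \eqref{eq:arcid} holds for this measure as well. Its last term now vanishes, because $F(\zeta(w))=v^*B/(cw)+O(w^{-2})$ is analytic on $|w|\ge1$ and so has mean zero. By \eqref{eq:ellell}, $2\ell_\eta\ge b|w-w_0|^2$ with $w_0=e^{\ii t_0}$. Hence
\[
2\re\bigl(\bar\eta\,v^*(z-A)X_c'v\bigr)\ge\frac{bc}{2\pi}\int_0^{2\pi}\|(w-w_0)F(\zeta(w))\|^2\dd t\ge\frac bc\,\|B^*v\|^2 ,
\]
where the last step keeps only the constant Fourier coefficient. The integral is positive by controllability. So Lemma~\ref{lem:trunc} applies with $\mu=2c/b=1+a/b$.
\end{proof}

\section{Conclusions}

With Gramians defined by Lyapunov equations in the Riemann map, the stability theorem of \cite{BBG} extends from disks and half-planes to all convex domains, and to no other simply connected domain. On bounded convex domains the error of this projection obeys an a priori bound whose pointwise constant is optimal within a factor of two. Mapped truncation gives a four-times-the-tail bound on every convex domain. The arc length Gramians preserve stability on ellipses of aspect ratio below two and can lose it on very thin ones. We have not determined the aspect ratio at which this change occurs, and a numerical comparison of the methods remains to be done.

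\end{document}
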